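\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\I}{\mathcal{I}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Speed Limits of Second-Order Newton-Based Extremum Seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Limits are derived on the speed of second-order Newton-based extremum seeking (SONES). The gradient $g$ of a map need not vanish at a directional inflection point, and for dither amplitude $a$ the ratio $\gamma=|g|/a^2$ is shown to restrict the assignable rate. For cubic maps and odd nonresonant probing frequencies, and while the ripple is small, the tracking lag of SONES is at least of order $\gamma$ regardless of the common scale of its gains. This order is attained. Next, linear controllers of relative degree two and bounded gain are considered, with arbitrary time-invariant filters and a fixed finite set of demodulation tones. If their small-signal response is bounded uniformly in the slope, the settling time is at least of order $\ln\gamma$, and at least a power of $\gamma$ for filters of fixed order. Finally, a modified SONES is shown to attain the logarithmic bound from initial errors of order $a$.
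\end{abstract}

\section{Introduction}

Extremum seeking (ES) dates back to Leblanc \cite{Leblanc}, and its modern theory began with the averaging proof of Krsti\'c and Wang \cite{KW}. Averaging certifies convergence when the adaptation is slow enough. How slow it has to be is a separate question, which decides whether a scheme can follow a moving operating point.

Newton-based ES \cite{GKN} lets the designer assign the convergence rate of the average system. Mills and Krsti\'c \cite{MK} carried this idea over to higher derivatives of scalar maps. Ghaffari and Oliveira \cite{GO} then introduced second-order Newton-based ES (SONES), which maximizes one component of the gradient of a multivariable map. Their gains are proportional to a parameter $\delta$, and their stability theorem is stated for all small $\delta$ and all small dither amplitudes $a$. The bias is $O(a^2)$, and the average system converges at a rate of order $\delta$. Accuracy and speed thus appear to be independent.

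For first-order ES, compensators that raise the speed were introduced in \cite{K00}, and quantitative stability analyses appear in \cite{BS,ZF,KK}. For higher derivatives, \cite{Servo} characterizes the dithers that admit demodulators, and \cite{ALT} finds the minimax rate in the number of noisy queries. We know of no earlier lower bound on the response time of a noise-free second-order ES loop.

This paper shows that accuracy and speed are coupled, and determines how far filtering can loosen the coupling. The part of the output that locates the inflection point has size $a^3$. It rides on a linear part of size $a|g|$, where $g$ is the gradient at that point. Demodulation removes the linear part only while the estimate stands still. With $\gamma=|g|/a^2$, the results are as follows.
\begin{enumerate}
\item On cubic maps, with odd nonresonant frequencies and small ripple, the best time constant of SONES is of order $\gamma$. Raising $\delta$ beyond $1/\gamma$ inflates the estimate of the third derivative, which cancels the added gain.
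\item No choice of time-invariant filters brings the settling time below order $\ln\gamma$, even if the Newton gain is supplied exactly. Filters of degree $n$ need time $c\gamma^{c/n}$. These bounds assume a fixed finite set of tones, relative degree two with bounded gain, and a small-signal response bounded uniformly in the slope.
\item A modified SONES with low-pass filters of order $\ell$ has, locally, a time constant $O(\ell\gamma^{2/\ell})$. This is $O(\ln\gamma)$ for $\ell=\lceil\ln\gamma\rceil$.
\end{enumerate}
The lower bounds concern demodulation loops. They do not cover sample-and-hold schemes such as \cite{TP}, or nonlinear schemes that identify and subtract the slope.

Section~\ref{sec:slope} states the problem. Section~\ref{sec:sones} treats SONES, and Section~\ref{sec:lower} treats arbitrary filters. Section~\ref{sec:upper} presents the modified algorithm, Section~\ref{sec:ex} gives an example, and Section~\ref{sec:con} concludes. The Appendix discusses the probing frequencies.

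\section{Slope at the Inflection Point}\label{sec:slope}

Fix an axis $m\in\{1,\dots,p\}$ and consider the map
\begin{equation}\label{eq:map}
y=g^\top\theta+h_3(\theta-\theta^*),\qquad\theta\in\mathbb R^p,
\end{equation}
where $h_3$ is a homogeneous cubic with $T=\nabla^2\partial_mh_3<0$. Then $\partial y/\partial\theta_m$ is maximal at $\theta^*$, as assumed in \cite{GO}. The point $\theta^*$ may move, while the linear part stays fixed.

The input is $\theta=\hat\theta+aS(t)$ with $S_i=\sin\omega_it$. The demodulators of \cite{GO} are $N/a^2$ and $P/a^3$, where
\[
N_j=-4\mu_j\cos(\omega_m+\omega_j)t,\qquad P_{jk}=-8\chi_{jk}\sin\nu_{jk}t .
\]
Here $\nu_{jk}=\omega_m+\omega_j+\omega_k$, $\mu_m=2$, and $\mu_j=1$ for $j\ne m$. The number $\chi_{jk}$ is $6$, $2$ or $1$ when $m,j,k$ take one, two or three distinct values.

\begin{assumption}\label{as:freq}
In a suitable time unit the $\omega_i$ are odd positive integers. An equality $\nu_{jk}=\pm\omega_{i_1}\pm\omega_{i_2}\pm\omega_{i_3}$ holds only if all signs are positive and $(i_1,i_2,i_3)$ is a permutation of $(m,j,k)$.
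\end{assumption}

The frequencies simulated in \cite{GO} satisfy this assumption. Let $\av\cdot$ denote the mean over $[0,2\pi]$. By the Appendix, for every polynomial $\psi$ of degree at most three and every constant $x$,
\begin{equation}\label{eq:demod}
\begin{aligned}
\av{N\psi(x+S)}&=\nabla\partial_m\psi(x),\\
\av{P\psi(x+S)}&=\nabla^2\partial_m\psi .
\end{aligned}
\end{equation}

Introduce $x=\hat\theta/a$, $r=\theta^*/a$, $\xi=x-r$ and $Y=y/a^3$. Then
\begin{equation}\label{eq:Y}
Y=\sigma^\top(x+S)+h_3(\xi+S),\qquad\sigma=g/a^2 .
\end{equation}
Write $\gamma=|\sigma|$ and $\hat\sigma=\sigma/\gamma$. The amplitude enters only through $\sigma$, so it has no influence on the speed when $g=0$.

Throughout, $|\cdot|$ is the Euclidean or operator norm and $\|\cdot\|$ is its supremum over time. The positive constants $c$, $C$ and those in $O(\cdot)$ may change from line to line. They depend only on the data declared fixed in each theorem.

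\section{Speed Limit of SONES}\label{sec:sones}

Let $u$ be the estimate of the $m$th Hessian column divided by $a$. The algorithm of \cite{GO} reads
\begin{equation}\label{eq:sones}
\begin{aligned}
\dot x&=-K\Lambda u,&\dot u&=\omega_l(Nf-u),\\
\dot\Lambda&=\omega_r(\Lambda-\Lambda\hat T\Lambda),&\dot{\hat T}&=\omega_l(Pf-\hat T),\\
\dot\eta&=\omega_hf,&f&=Y-\eta .
\end{aligned}
\end{equation}
The gains are $(K,\omega_l,\omega_h,\omega_r)=\delta(K',\omega_l',\omega_h',\omega_r')$, where the primed quantities are positive and $K'$ is diagonal.

Let the inflection point drift along the slope, $r=vt\hat\sigma$. Call a solution \emph{steady} if $\xi,u,\hat T,\Lambda,f$ are $2\pi$-periodic and $\Lambda$ is invertible. The ratio $|\av\xi|/|v|$ is its \emph{lag}. The average system predicts a lag of order $1/\delta$.

\begin{theorem}\label{th:sones}
Fix $h_3$, the primed gains, a number $R>0$, and frequencies satisfying Assumption~\ref{as:freq}. There exist $c,C,\varepsilon>0$ such that the following hold whenever $\max\{\delta,1/\gamma,|v|/\delta\}\le\varepsilon$.

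(a) Every steady solution of \eqref{eq:Y}--\eqref{eq:sones} with $\|\xi\|\le R$, $\|\Lambda\|\le R$ and
\begin{equation}\label{eq:ripple}
\delta^2\gamma\|\Lambda\|\le\varepsilon
\end{equation}
satisfies
\begin{equation}\label{eq:main}
|\av\xi|\ge c\gamma|v|,\qquad|\av{\hat T}|\ge c\delta\gamma .
\end{equation}

(b) If $\delta\gamma\le\varepsilon$, there is an exponentially stable steady solution with $|\av\xi|\le C|v|/\delta$. Thus $\delta=\varepsilon/\gamma$ gives a lag $O(\gamma)$.
\end{theorem}

Condition \eqref{eq:ripple} keeps the ripple of $\hat\theta$ small compared with the dither. It is automatic for $\delta\le\sqrt{\varepsilon/(R\gamma)}$, a range that extends far beyond $1/\gamma$.

The theorem also shows that the estimates in \cite[Theorem~1]{GO} cannot hold with constants independent of $a$. Take $g\ne0$, $v=0$ and $\delta=a^{3/2}$. Uniform estimates would give a solution that meets the hypotheses of (a) and has $\hat T\to T$ as $a\to0$, whereas \eqref{eq:main} gives $|\av{\hat T}|\to\infty$.

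\begin{IEEEproof}
For periodic $\varphi$, let $\tilde\varphi=\varphi-\av\varphi$, and let $\I\varphi$ be the zero-mean primitive of $\tilde\varphi$. The periodic output of a first-order low-pass filter with corner $\omega=O(\delta)$ is $\av\varphi+\omega\I\varphi+O(\delta^2\|\tilde\varphi\|)$. That of the high-pass filter is $F\varphi=\tilde\varphi+O(\delta\|\tilde\varphi\|)$. The constants below do not depend on $\varepsilon$, which is chosen last.

The matrix $M=\Lambda^{-1}$ solves $\dot M=\omega_r(\hat T-M)$. By periodicity, $\hat T$, $M$ and $\Lambda$ are symmetric. Put
\[
z=\sigma^\top\xi,\quad w=\omega_l\Lambda K\sigma,\quad w_0=w(0),\quad W=|w_0| .
\]
Then $W\le C\delta^2\gamma\|\Lambda\|\le C\varepsilon$. With $f_0=\gamma v/\omega_h$,
\begin{align}
f&=f_0+F\big[\sigma^\top S+z+h_3(\xi+S)\big],\label{eq:f}\\
\dot z&=-w^\top u/\omega_l-\gamma v .\label{eq:z}
\end{align}

\emph{Step 1: the ripple.} By \eqref{eq:f}, $\|f\|\le C\gamma$. Hence $\|\tilde u\|\le C\delta\gamma$ and $\|\tilde M\|\le C\delta^2\gamma$. In particular, $\|\Lambda\|\|\tilde u\|\le C\varepsilon/\delta$. The identity
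\begin{equation}\label{eq:res}
\Lambda(t)-\Lambda(t')=-\Lambda(t)\big(M(t)-M(t')\big)\Lambda(t')
\end{equation}
gives $\Lambda(t)=(I+O(\varepsilon))\Lambda(t')$ and $w=w_0+O(\varepsilon W)$. For any vector $b$ it also gives
\begin{equation}\label{eq:dw}
|(w(t)-w(t'))^\top b|\le CW|M(t)-M(t')|\,|\Lambda(t)b| .
\end{equation}
Since $\xi$ is periodic, $K\av{\Lambda u}=-v\hat\sigma$. As $\av\Lambda=(I+O(\varepsilon))\Lambda(t)$ for every $t$, we obtain
\begin{equation}\label{eq:ubar}
\|\Lambda\av u\|\le C\big(|v|/\delta+|\av{\Lambda\tilde u}|\big).
\end{equation}
Thus $\|\Lambda u\|\le C\varepsilon/\delta$, so $\|\tilde\xi\|\le C\varepsilon$ and $f=\sigma^\top S+O(\varepsilon\gamma)$. By \eqref{eq:dw}, replacing $w$ by $w_0$ in \eqref{eq:z} costs $O(\varepsilon\gamma W)$. Therefore
\begin{equation}\label{eq:zr}
\tilde z=-w_0^\top\I^2[N\sigma^\top S]+O(\varepsilon\gamma W).
\end{equation}

\emph{Step 2: the gain saturates.} Let $\alpha_{jk}=\mu_jw_{0,j}\sigma_k$. The main term of \eqref{eq:zr} equals $-2\sum_{j,k}\alpha_{jk}\nu_{jk}^{-2}\sin\nu_{jk}t$ plus sinusoids of frequencies $\omega_m+\omega_j-\omega_k$. By Assumption~\ref{as:freq}, the latter are orthogonal to $P$, as are $f_0$ and $F[\sigma^\top S]$. Since $\av M=\av{\hat T}=\av{Pf}$,
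\begin{equation}\label{eq:M}
M_{jk}(0)=\pi_{jk}(\alpha_{jk}+\alpha_{kj})+O(\varepsilon\gamma W+1+\delta^2\gamma),
\end{equation}
where $\pi_{jk}=8\chi_{jk}/\nu_{jk}^2$ for $j\ne k$ and $\pi_{jj}=4\chi_{jj}/\nu_{jj}^2$.

Multiply row $j$ of the identity $M(0)w_0=\omega_lK\sigma$ by $\sigma_j/\mu_j$ and sum over $j$. The main term of \eqref{eq:M} contributes
\[
\sum_{j,k}\frac{\pi_{jk}}{2\mu_j\mu_k}(\alpha_{jk}+\alpha_{kj})^2\ge c\gamma^2W^2 .
\]
The inequality holds because $\sum_{j,k}\alpha_{jk}\alpha_{kj}=(\sum_j\alpha_{jj})^2\ge0$. Consequently
\[
c\gamma^2W^2\le C\delta^2\gamma^2+C\gamma W(\varepsilon\gamma W+1+\delta^2\gamma).
\]
Using $W\le CR\delta^2\gamma$ and $W\le C\varepsilon$, we get for small $\varepsilon$
\begin{equation}\label{eq:W}
W\le C\delta .
\end{equation}
Now $M(0)w_0=\omega_lK\sigma$ forces $|M(0)|\ge c\delta\gamma$. Since $\av{\hat T}=M(0)+O(\delta^2\gamma)$, the second inequality in \eqref{eq:main} follows.

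\emph{Step 3: the lag.} Write $\varphi^\pm(t)=\frac12(\varphi(t)\pm\varphi(t+\pi))$. The frequencies are odd, so $N^-=0$, $S^+=0$ and $P^+=0$. Put $A=\|f^+\|$ and $E=\|\xi^+\|$. The signal $u^+$ is driven by $Nf^+$, and $\hat T^-$ by $Pf^+$. Also $\av{f^+}=f_0$. Hence
\[
\|\tilde u^+\|\le C\delta A,\quad\|M^-\|\le C\delta^2A,\quad\gamma|v|\le C\delta A .
\]
By \eqref{eq:res}, $(\Lambda\tilde u)^+=\Lambda^+\tilde u^++\Lambda^-\tilde u^-=O(\delta\|\Lambda\|A)$. Then \eqref{eq:ubar} yields
\begin{equation}\label{eq:even}
\|\Lambda\av u\|+\|(\Lambda u)^+\|\le C\big(|v|/\delta+\delta\|\Lambda\|A\big).
\end{equation}
The difference $(w^\top u)^+-w_0^\top u^+$ equals
\[
(w^+-w_0)^\top\tilde u^++(w^+-w_0)^\top\av u+(w^-)^\top\tilde u^- .
\]
The first term is $O(\varepsilon\delta WA)$. So is the second, by \eqref{eq:dw}, \eqref{eq:even} and \eqref{eq:ripple}. So is the third, by \eqref{eq:dw} with $t'=t+\pi$. Thus
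\begin{equation}\label{eq:zp}
\dot z^+=-w_0^\top u^+/\omega_l-\gamma v+O(\varepsilon WA),
\end{equation}
and $\tilde z^+=-w_0^\top\I^2[Nf^+]+O(\varepsilon WA)$.

Since $h_3$ is odd, $h_3(\xi+S)^+=O(E)$. So \eqref{eq:f} gives
\[
f^+=f_0+Fz^++O(E)=f_0+O(WA+E),
\]
and hence $A\le C(|f_0|+E)$. Substituting these relations into $\av u=\av{Nf^+}$ and integrating by parts, we find
\[
\av u=f_0Dw_0+O(\varepsilon W|f_0|+E),
\]
where $D=\av{(\I N)(\I N)^\top}\ge0$. Take the mean of \eqref{eq:zp}, and use \eqref{eq:W} and $\delta|f_0|\le C\gamma|v|$. The result is
\[
\gamma v\Big(1+\frac{w_0^\top Dw_0}{\omega_l\omega_h}\Big)=O(\varepsilon\gamma|v|+E).
\]
Therefore $\gamma|v|\le CE$. Finally, \eqref{eq:even} gives
\[
\|\tilde\xi^+\|\le C(|v|+\delta^2A)\le C\varepsilon(\gamma|v|+E)\le C\varepsilon E .
\]
Thus $E\le2|\av\xi|$, which completes (a).

\emph{Step 4: part (b).} Put $\zeta=(\sigma^\top x-\eta)/\gamma$, so that $f=\gamma(\zeta+\hat\sigma^\top S)+h_3(\xi+S)$. Substitute
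\begin{align*}
u&=u_1+\gamma\omega_l\big(\zeta\,\I N+\I[N\hat\sigma^\top S]\big),\\
\hat T&=T_1+\gamma\omega_l\big(\zeta\,\I P+\I[P\hat\sigma^\top S]\big).
\end{align*}
The derivative of $(\xi,u_1,T_1,M,\zeta)$ is then $\delta$ times a periodic field that is smooth in the state, in $\hat\sigma$, and in the parameters $\delta\gamma$, $1/\gamma$, $v/\delta$. When these three parameters vanish, \eqref{eq:demod} gives the average system, in the time $\delta t$,
\begin{gather*}
\xi'=-K'M^{-1}u_1,\qquad u_1'=\omega_l'(T\xi-u_1),\\
T_1'=\omega_l'(T-T_1),\qquad M'=\omega_r'(T_1-M),\\
\zeta'=\hat\sigma^\top\xi'-\omega_h'\zeta .
\end{gather*}
Its Jacobian at $(0,0,T,T,0)$ is block triangular, and the $(\xi,u_1)$ block is equivalent to $\xi''+\omega_l'\xi'+\omega_l'K'\xi=0$. The Jacobian is therefore Hurwitz.

As in the averaging theorem \cite{Khalil}, apply the implicit function theorem to the displacement of the period map divided by $\delta$. For small $\delta$ and small parameters, it gives a locally unique, exponentially stable periodic solution, uniformly Lipschitz in $v/\delta$. At $v=0$ the mirror image $(-\xi,-u_1,T_1,M,-\zeta)(t+\pi)$ is also a solution, so uniqueness gives $\av\xi=0$. Hence $|\av\xi|\le C|v|/\delta$.
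\end{IEEEproof}

A bound on the lag is also a bound on the convergence rate.

\begin{corollary}
Let a steady solution with $v=0$ and $\av\xi=0$ be exponentially stable and satisfy the hypotheses of Theorem~\ref{th:sones}(a) strictly. Suppose that the linearized error after a unit step of $r$, at any time $t_0$, is at most $Be^{-\lambda(t-t_0)}$. Then $\lambda\le CBa^2/|g|$.
\end{corollary}

\begin{IEEEproof}
In the variables $(\xi,u,\hat T,\Lambda,\eta-\sigma^\top r)$ the system depends on $r$ only through $\dot r$. By stability, the steady solution continues smoothly to small $v$, and \eqref{eq:main} gives $|\partial_v\av\xi|\ge c\gamma$ at $v=0$. The linearized ramp response converges to $\partial_v\xi$. It is an integral of step responses, so it is at most $B/\lambda$.
\end{IEEEproof}

\section{Speed Limit for Arbitrary Filters}\label{sec:lower}

Now let the designer know $T$ and choose the filters freely. For a finite set $\Omega\subset\mathbb R$ of tones, consider the controller
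\begin{equation}\label{eq:K}
(\mathcal KY)(t)=\int_0^t\sum_{\nu\in\Omega}\kappa_\nu(t-t')e^{i\nu t'}Y(t')\,\dif t',
\end{equation}
where the $\kappa_\nu$ are continuous with values in $\mathbb C^p$ and the total kernel is real. This form covers every parallel combination of prefilters, demodulators and matrix postfilters. Indeed, a prefilter $F(s)$ can be moved behind the tone $\nu$, where it becomes $F(s-i\nu)$. Assumption~\ref{as:freq} is not needed in this section.

Take $\sigma=\varsigma e_m$, where $e_m$ is the $m$th unit vector, and add a disturbance $d$ to $Y$. Small deviations $x,r,d$ from a reference trajectory obey
\begin{equation}\label{eq:lin}
x=\mathcal K\big[\varsigma x_m+\beta_\varsigma^\top(x-r)+d\big],
\end{equation}
where $\beta_\varsigma(t)$ is $\nabla h_3$ evaluated along that trajectory. The reference trajectory may depend on $\varsigma$ in any way.

\begin{assumption}\label{as:rob}
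For some $B\ge1$:
\begin{enumerate}
\item[(i)] $\sum_\nu|\kappa_\nu(t)|\le Bt$ for $t\ge0$.
\item[(ii)] For every $\varsigma\in[-\gamma,\gamma]$, $\|\beta_\varsigma\|\le B$, and the response of $x$ to a unit impulse of $d$ at any time is bounded by $B$.
\item[(iii)] For $\varsigma=0$, the response to the step $r=e_m$ has $\|x\|\le B$, and $x_m(t)\ge1/2$ for all $t\ge\tau$.
\end{enumerate}
\end{assumption}

Item (i) expresses relative degree two with bounded gain, as for the low-pass filter and integrator in \eqref{eq:sones}. Item (ii) excludes peaking caused by the unknown slope. Item (iii) defines the settling time $\tau$.

\begin{theorem}\label{th:lower}
Fix $\Omega$ and $B$. There exist $c,\gamma_0>0$ such that, for $\gamma\ge\gamma_0$, every controller \eqref{eq:K} satisfying Assumption~\ref{as:rob} has
\[
\tau\ge c\ln\gamma .
\]
If the entries of the $\kappa_\nu$ have rational Laplace transforms of degree at most $n$, then also $\tau\ge c\gamma^{c/n}$.
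\end{theorem}

The proof shows that the controller must nearly annihilate its own output. It combines the classical growth estimate for Volterra resolvents with a quantitative version of the idea behind Titchmarsh's convolution theorem \cite{Titch}: causal convolution has no zero divisors.

\begin{IEEEproof}
\emph{Step 1: the square of the controller is small.} Let $k_1(t,t')$ be the $m$th entry of the kernel in \eqref{eq:K}. Let $k_j$ be its $j$-fold Volterra iterate, and put $\Delta=t-t'$. By (i), $|k_{j+1}|\le B^{j+1}\Delta^{2j+1}/(2j+1)!$. The impulse response of $x_m$ in the loop $x=\mathcal K[\varsigma x_m+d]$ is
\[
q(\varsigma)=\sum_{j\ge0}\varsigma^jk_{j+1}(t,t').
\]
This loop is \eqref{eq:lin} with $r=0$ and disturbance $d-\beta_\varsigma^\top x$. So (ii) and Gronwall's inequality give $|q(\varsigma)|\le Be^{B^2\Delta}$ on $[-\gamma,\gamma]$.

Let $J=\lfloor e\Delta\sqrt{B\gamma}\rfloor+1$. On $[-\gamma,\gamma]$, the term of degree $j>J$ is at most $B\Delta4^{-j}$. The truncation of $q$ at degree $J$ is thus bounded by $Be^{B^2\Delta}+B\Delta$. By Bernstein's inequality, a polynomial of degree $J$ bounded by $1$ on $[-\gamma,\gamma]$ has derivative at most $J/\gamma$ at zero. Hence
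\begin{equation}\label{eq:k2}
|k_2(t,t')|\le C\gamma^{-1/2}e^{\lambda\Delta},\qquad\lambda=B^2+1 .
\end{equation}

Let $H_\nu$ be the Laplace transform of the $m$th entry of $\kappa_\nu$. It is holomorphic for $\re s>0$, and $|H_\nu|\le1$ for $\re s>\lambda$. For fixed $\Delta$, the function $k_2(t'+\Delta,t')$ is a finite sum of exponentials $e^{i\mu t'}$. Each coefficient is a mean over $t'$, so it obeys \eqref{eq:k2}. Its Laplace transform in $\Delta$ gives, for every $\mu$,
\begin{equation}\label{eq:conv}
\Big|\sum_{\nu+\nu'=\mu}H_\nu(s)H_{\nu'}(s-i\nu)\Big|\le C\gamma^{-1/2}
\end{equation}
on the disc $\mathcal D=\{|s-\lambda-2|\le1\}$.

\emph{Step 2: the controller itself is small.} We claim that, for some $c_1>0$ and all large $\gamma$,
\begin{equation}\label{eq:small}
\max_{\mathcal D}|H_\nu|\le\gamma^{-c_1}\qquad\text{for all }\nu\in\Omega .
\end{equation}
The function $U_\nu=-\ln|H_\nu|$ is nonnegative and superharmonic, or identically infinite, on $\re s>\lambda$. For closed discs $\mathcal D_1,\mathcal D_2$ in this half-plane, the mean value inequality along a chain of discs gives the weak Harnack inequality
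\begin{equation}\label{eq:har}
\int_{\mathcal D_1}U_\nu\le C(\mathcal D_1,\mathcal D_2)\inf_{\mathcal D_2}U_\nu .
\end{equation}

Suppose the claim fails. Then there is a sequence of admissible controllers with $\gamma\to\infty$ along which each ratio $\inf_{\mathcal D}U_\nu/\ln\gamma$ converges in $[0,\infty]$, with at least one limit equal to zero. Let $\nu_*$ be the largest tone with limit zero, and take $\mu=2\nu_*$ in \eqref{eq:conv}.

Every term except $H_{\nu_*}(s)H_{\nu_*}(s-i\nu_*)$ has a factor whose tone exceeds $\nu_*$. By \eqref{eq:har}, that factor is bounded on $\mathcal D$ by a fixed negative power of $\gamma$. By \eqref{eq:conv}, so is the excepted term. However, \eqref{eq:har} also gives
\[
\int_{\mathcal D}\big(U_{\nu_*}(s)+U_{\nu_*}(s-i\nu_*)\big)=o(\ln\gamma).
\]
This contradiction proves \eqref{eq:small}.

\emph{Step 3: a small controller is slow.} We may replace $\tau$ by $\max\{\tau,1\}$, since the first conclusion forces $\tau>1$ for large $\gamma$. In the experiment (iii), let $X$ and $Z$ be the Laplace transforms of $x_m$ and $\beta_0^\top(x-r)$. Then
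\begin{equation}\label{eq:X}
X(s)=\sum_\nu H_\nu(s)Z(s-i\nu),
\end{equation}
with $|X|\le B/\re s$ and $|Z|\le B(B+1)/\re s$. At $s_0=1/((4B+2)\tau)$,
\begin{equation}\label{eq:X0}
s_0X(s_0)\ge\tfrac12e^{-s_0\tau}-B(1-e^{-s_0\tau})\ge\tfrac14 .
\end{equation}
The function $\Phi(s)=s_0X(s+s_0/2)/(2B)$ is bounded by $1$ on $\re s>0$, and $\Phi(s_0/2)\ge1/(8B)$.

Map the half-plane onto the unit disc by $z=(\lambda+2-s)/(\lambda+2+s)$. By \eqref{eq:small} and \eqref{eq:X}, $|\Phi|\le C\gamma^{-c_1}$ on a fixed disc $|z|\le\varrho$. Hadamard's three-circles theorem then bounds $|\Phi|$ by $(C\gamma^{-c_1})^{\ln|z|/\ln\varrho}$ for $\varrho\le|z|<1$. The point $s_0/2$ has $|z|\le1-c/\tau$. Thus $1/(8B)\le(C\gamma^{-c_1})^{c/\tau}$, which gives $\tau\ge c\ln\gamma$.

Finally, let $H_\nu$ be rational of degree at most $n$. For $b\in\mathbb C$, the geometric mean of $|s-b|$ over $s\in\mathcal D$ lies between $c(1+|b|)$ and $C(1+|b|)$. A zero $b$ of $H_\nu$ has $|s_0-b|\le1+|b|$. A pole $b$ has $\re b\le0$, so $|s_0-b|\ge s_0(1+|b|)/2$. Comparing factor by factor gives $|H_\nu(s_0)|\le(C\tau)^n\gamma^{-c_1}$. Then \eqref{eq:X} and \eqref{eq:X0} give $(C\tau)^n\ge c\gamma^{c_1}$.
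\end{IEEEproof}

\section{SONES with a Logarithmic Time Constant}\label{sec:upper}

Two changes to SONES attain the logarithmic bound. The low-pass filter becomes a cascade, as in a lock-in amplifier, and a second copy is placed before the integrator. For an integer $\ell\ge1$, put
\begin{equation}\label{eq:L}
L(s)=\Big(\frac b{s+b}\Big)^{\ell},\quad b=\frac{\gamma^{-2/\ell}}5,\quad k=\frac b{100\ell}.
\end{equation}
With any $\omega_r>0$, the algorithm is
\begin{equation}\label{eq:new}
\begin{aligned}
u&=L[NY],&\hat T&=L[PY],\\
\dot x&=-kL[\varphi],&\dot\Lambda&=\omega_r(\Lambda-\Lambda\hat T\Lambda).
\end{aligned}
\end{equation}
Here $\varphi=\Lambda u$ for $t\ge0$. For $t<0$, $\varphi=0$ and $x$, $r$ are constant, while the estimator filters are already running. The Riccati filter starts from $\Lambda(0)=\hat T(0)^{-1}$. The tuning does not involve $T$.

A more general output is allowed here:
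\begin{equation}\label{eq:Y2}
Y=\psi(x+S)+h_3(\xi+S)+d .
\end{equation}
The polynomial $\psi$ has degree at most two, satisfies $\nabla\partial_m\psi=0$, and has coefficients bounded by $\gamma$. This includes \eqref{eq:Y} for all $|\sigma|\le\gamma$.

\begin{theorem}\label{th:upper}
Fix $h_3$, $R>0$, and frequencies satisfying Assumption~\ref{as:freq}. There exist $C_0,\varepsilon>0$, independent of $\ell$ and $\gamma$, with the following property. If $|x(0)|\le R$, $\|r\|\le R$ and
\[
\epsilon_1:=\|\dot r\|/k+\|d\|+1/\gamma\le\varepsilon,
\]
then the solution of \eqref{eq:L}--\eqref{eq:Y2} exists for all $t\ge0$ and
\begin{equation}\label{eq:iss}
|\xi(t)|\le2|\xi(0)|e^{-kt/2}+C_0\epsilon_1 .
\end{equation}
The time constant is $1/k=500\,\ell\gamma^{2/\ell}$, which is $O(\ln\gamma)$ for $\ell=\lceil\ln\gamma\rceil$.
\end{theorem}

\begin{IEEEproof}
Let $\rho(t)$, $t\in\mathbb R$, be the right side of \eqref{eq:iss}. We take $C_0\ge2$ and $C_0\varepsilon\le1$, so that $\rho(0)\le4R+1$. Suppose that $|\xi|\le\rho$ and $|\varphi|\le2\rho$ before some time $t_1\ge0$, as is true for $t_1=0$. We show that both inequalities are strict on $[0,t_1]$ and that $\Lambda$ stays bounded. Continuation then proves the theorem. Norms are taken over times before $t_1$.

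The kernel of $L$ is a gamma probability density, and $\rho(t-t')\le e^{kt'/2}\rho(t)$ for $t'\ge0$. So any cascade of at most $\ell$ factors $b/(s+b)$ maps $\rho$ to at most $1.01\rho$. In particular, $|\dot\xi|\le3k\rho$.

\emph{Step 1: leakage.} For an integer $\nu\ne0$, let $G=b/(s+b+i\nu)$, so that $L[e^{i\nu t}q]=e^{i\nu t}G^\ell q$. The filter $G$ has gain at most one in the supremum norm, and $(b+i\nu)G=b-sG$. Raising this identity to the power $\ell$, or applying it $\ell$ times in succession, gives
\begin{align}
\|G^\ell q\|&\le\sum_{j=0}^\ell\binom\ell jb^{\ell-j}\|q^{(j)}\|,\label{eq:G1}\\
|G^\ell q|&\le b^\ell|q|+\sum_{j=0}^{\ell-1}b^j|G^{\ell-j}\dot q| .\label{eq:G2}
\end{align}
The filter $bs/(s+b)$ has gain at most $2b$, so $\|x^{(j)}\|\le C(2b)^j$ for $0\le j\le\ell$.

By \eqref{eq:demod}, $N\psi(x+S)$ and $P\psi(x+S)$ are finite sums of terms $e^{i\nu t}q$ with $\nu\ne0$, where $q$ is a polynomial in $x$ of degree at most two with coefficients $O(\gamma)$. Leibniz's rule gives $\|q^{(j)}\|\le C\gamma(4b)^j$. By \eqref{eq:G1}, each term is at most $C\gamma(5b)^\ell=C/\gamma$ after filtering.

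Likewise, $Nh_3(\xi+S)-T\xi$ and $Ph_3(\xi+S)-T$ are sums of terms $e^{i\nu t}q$ with $\nu\ne0$, $|q|\le C$ and $|\dot q|\le Ck\rho$. Applying \eqref{eq:G2} to these, we obtain
\[
|u-TL\xi|+|\hat T-T|\le C(k\rho+\epsilon_1).
\]
The matrix $\Lambda^{-1}(t)$ is a weighted mean of $\hat T$ over $[0,t]$, so $\Lambda T=I+O(k+\epsilon_1)$. Moreover, $k\le1/\ln\gamma$, which is small when $\varepsilon$ is. Choose $C_0$ large and then $\varepsilon$ small. Then
\[
|\varphi-L\xi|\le\rho/20\quad\text{on }[0,t_1],
\]
and hence $|\varphi|<2\rho$.

\emph{Step 2: convergence.} The bound on $\dot\xi$ gives
\[
|L^2\xi-\xi|\le3k\rho\,\frac{2\ell}b\Big(1-\frac k{2b}\Big)^{-2\ell-1}\le0.062\rho .
\]
For $t<0$ we have $\varphi-L\xi=-\xi(0)$. Therefore, for $t\ge0$,
\[
|\dot\xi+k\xi|\le k|\xi(0)|\,L[\mathbf 1_{t<0}]+\|\dot r\|+0.12k\rho .
\]
Also $1+k\int_0^\infty e^{kt}L[\mathbf 1_{t<0}]\,\dif t=(1-k/b)^{-\ell}\le1.02$. Variation of constants yields
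\[
|\xi|\le1.02|\xi(0)|e^{-kt}+\|\dot r\|/k+0.24\rho\le0.75\rho,
\]
as required.
\end{IEEEproof}

\emph{General maps.} Let $h$ be any fixed $\mathcal C^4$ map with $\nabla\partial_mh(\theta^*)=0$ and $\nabla^2\partial_mh(\theta^*)<0$. Taylor expansion at $\theta^*$ gives \eqref{eq:Y2} with $r=0$, with the coefficient bound $\gamma=Ca^{-3}$, and with $d=O(a)$ for bounded $x$. From initial errors of order $a$, the algorithm therefore reaches the $O(a^2)$ accuracy of \cite{GO} with time constant $O(\ln(1/a))$.

\emph{Sharpness of Theorem~\ref{th:lower}.} With $\Lambda\equiv T^{-1}$, the controller \eqref{eq:new} has the form \eqref{eq:K}, has degree $n=2\ell+1$, and satisfies (i). With zero data, the proof above gives a reference trajectory of size $O(1/\gamma)$. Along it, $N\beta_\varsigma^\top$ equals $T$ plus a zero-mean trigonometric polynomial plus $O(1/\gamma)$, so the same two steps apply to \eqref{eq:lin}.

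A step of $r$ is equivalent to an initial error together with a bounded disturbance on $t<0$. Such a disturbance, or an impulse of $d$, adds a term $O(e^{-kt})$ to $u$. This is absorbed by taking $\rho=C_1e^{-kt/2}+C_2/\gamma$ with $C_1$, and then $C_2$, large. Hence (ii) and (iii) hold with $B$ independent of $\gamma$ and $\ell$, and $\tau=O(\ell\gamma^{2/\ell})$. For these tones and sufficiently large fixed $B$, the optimal settling time is thus $\Theta(\ln\gamma)$, and the exponent $c/n$ has the right order in $n$.

\section{Illustrative Example}\label{sec:ex}

Let $p=1$, with probing frequency $\omega$. The $O(1)$ term in \eqref{eq:M} equals $T$ to leading order, and \eqref{eq:M} becomes
\[
M^2-TM\approx\frac{32\,\omega_lK\gamma^2}{3\,\omega^2}.
\]
For the negative root, the effective Newton gain $KT/M$ stays below
\[
\sqrt{\frac{3K}{32\,\omega_l}}\;\frac{\omega|T|a^2}{|g|},
\]
which does not depend on $\delta$.

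The map simulated in \cite{GO}, restricted to the $\theta_1$-direction through $\theta^*$, has $g=1$ and $T=-2$. Its tuning is $\omega=500$~rad/s, $\omega_l=1$~rad/s and $K=0.02$. The values below come from the leading-order formula and are not simulation results.
\begin{center}
\begin{tabular}{ccc}
\hline
$a$ & estimate $M$ of $T$ & time constant $M/(KT)$\\
\hline
$0.1$ & $-2.004$ & $50$ s\\
$0.01$ & $-10.3$ & $257$ s\\
$0.001$ & $-925$ & $2.3\times10^4$ s\\
\hline
\end{tabular}
\end{center}
The effect is negligible at the amplitude $a=0.1$ used in \cite{GO}, and dominant at an amplitude ten times smaller.

\section{Conclusions}\label{sec:con}

The slope at a directional inflection point ties the speed of second-order ES to its accuracy. In the small-ripple regime of Theorem~\ref{th:sones}, the best time constant of SONES is of order $|g|/a^2$. Within the linear class of Theorem~\ref{th:lower}, filters of fixed order still leave a power law, while filters of growing order achieve $\ln(|g|/a^2)$ and no better. The logarithmic order is also attained with the Riccati filter in the loop. The best constant in front of the logarithm, and the behavior of SONES when \eqref{eq:ripple} fails, remain open.

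\appendices
\section{Conditions on Probing Frequencies}

To prove \eqref{eq:demod}, expand $\psi(x+S)$ in powers of $S$. Terms of even degree have even frequencies, and terms of odd degree have odd frequencies. So $N$ sees only the quadratic terms, and $P$ only the linear and cubic ones.

Adding $\omega_m$ to both sides of $\omega_m+\omega_j=\pm\omega_i\pm\omega_{i'}$ shows, by Assumption~\ref{as:freq}, that this equality holds only trivially. Also $\nu_{jk}\ne\omega_i$, because $\omega_i=\omega_i+\omega_m-\omega_m$. Hence $N_j$ sees only the monomial $S_mS_j$, and $P_{jk}$ only $S_mS_jS_k$. Their Taylor coefficients are $\partial_j\partial_m\psi(x)/\mu_j$ and $\partial_j\partial_k\partial_m\psi/\chi_{jk}$. Their highest harmonics are $-\frac12\cos(\omega_m+\omega_j)t$ and $-\frac14\sin\nu_{jk}t$. This gives \eqref{eq:demod}.

Assumption~\ref{as:freq} holds for $\omega_i=7^{i-1}$ in every dimension, since these numbers satisfy no nontrivial integer relation with coefficients of modulus at most six. Direct inspection shows that it holds for $\omega=(5,3)$ and $m=1$, which is the choice of \cite{GO} in units of $100$~rad/s.

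\end{document}
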